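# BridgeMerge: The Exact Worst-Case Cost of Merging Masked and Denoising Models under Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated self-supervised learning fit different distributions, and generative components have been proposed to help the server reconcile their models. We determine exactly how much is lost, in the worst case, when arbitrary client models are merged. For every objective with data-independent masks and log loss over finite alphabets, the minimax increase in excess risk is $\kappa\min\{J,\delta\}$. Here $J$ bounds the Jensen–Shannon divergence among clients, $\delta$ bounds the KL error of their generators, and $\kappa$ is an explicit combinatorial constant of the objective. A one-round ensemble, BridgeMerge, attains this value, and no fixed amount of extra communication improves it. The constant vanishes if and only if the objective is a nonnegative combination of log-likelihoods, so lossless merging characterizes generative objectives. The same formula holds for Gaussian denoising of bounded data, where $\kappa$ is the largest rise of the continuous noise weighting. Finally, under squared loss and independent masking, a global model $K$ times the size of a client model has minimax excess loss of order $\min\{1,\delta/\log K\}$, provided $\delta\ge K^{-1/2}$ and the dimension and number of clients are large enough.

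## 1 Introduction

Federated learning builds a global model from data that stay with their owners (McMahan et al., 2017). When the data are unlabeled, clients often train by predicting hidden parts of each sample (He et al., 2022). Self-supervised objectives appear to tolerate non-IID data better than supervised ones, and masked objectives better than contrastive ones (Wang et al., 2022; Chen et al., 2026a).

FedMAGE (Anonymous, 2027) proposes to close the remaining gap with generation. Each client trains a generator alongside its masked predictor, and the server uses the generators to improve the global model. The supporting analysis compares lower bounds on a representation score for linear encoders in one latent-class model. Its server-side part assumes that the synthetic data have nearly correct second moments.

That analysis cannot tell whether generators are necessary, or how accurate they must be. There is reason to doubt their necessity. Given a partly visible input, the server can hide some of the visible tokens and check which client predicts them best. Every test input thus carries its own validation set. However, a client can be trusted only on the masks it was trained on, so the value of this check depends on the objective. This leads to our question:

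*How much must a server lose when it merges models trained on heterogeneous data, and how much of that loss can generation remove?*

We answer it for the pretraining loss, with no restriction on architectures. The worst-case loss factors into a property of the objective and a property of the clients:

$$\text{price of merging}=\kappa(\text{objective})\times\min\{\text{heterogeneity},\ \text{generator error}\}.$$

Our contributions are as follows.

- **An exact formula for masked objectives.** We prove the formula for every data-independent masking objective under log loss (Theorem 3.1). Merging is lossless exactly for generative objectives (Corollary 3.2). For independent masks the formula is asymptotically tight even on binary tokens (Proposition 3.3).
- **The same formula for Gaussian denoising.** For bounded data and continuous weightings, merging is lossless exactly when the weighting never increases with the signal-to-noise ratio (Theorem 3.4).
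- **A second role for generators.** Under squared loss and independent masking in high dimension, generator error determines how small the global model can be (Theorem 3.5).

## 2 Related Work

### 2.1 Federated Self-Supervised Learning

Wang et al. (2022), Chen et al. (2026a) and FedMAGE analyze heterogeneity through linear encoders on structured data. Chen et al. (2026b) use the same framework to study the masking policy. None of these works gives a lower bound against all aggregation rules. For supervised learning from client generators, Moleri et al. (2026) bound the excess of a $[0,1]$-valued loss by $\sqrt{2\delta}$, which is vacuous once $\delta\ge1/2$. Theorem 3.5 treats arbitrarily large $\delta$ for masked reconstruction.

In the centralized setting, Cai & Shi (2026) ask when a small masked risk identifies the joint distribution. Merging is a different problem: its price can tend to zero even when mode weights are almost invisible to the loss.

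### 2.2 Combining Generative Models

Weighting predictors by the densities of their domains goes back to Mansour et al. (2008). Gururangan et al. (2022) and Li et al. (2022) weight autoregressive experts by their likelihoods. Diffusion experts have been combined through a trained router (McAllister et al., 2025), pathwise density estimates (Skreta et al., 2024), and denoising losses on the observed input (Panahazari et al., 2026).

For a single likelihood objective, lossless merging follows from convexity of KL divergence; see Cortes et al. (2026), who also treat unknown mixture weights. Kingma & Gao (2023) show that monotone diffusion weightings are likelihood bounds under noise augmentation. To our knowledge, neither the converse for merging nor the exact price for other objectives was known.

Our upper bounds use random-order factorizations (Uria et al., 2014) and progressive mixtures (Barron, 1987). Our lower bounds use secret sharing (Ito et al., 1987; Benaloh & Leichter, 1988), coset coding (Ozarow & Wyner, 1984), and all-or-nothing transitions in Gaussian channels (Niles-Weed & Zadik, 2020). Codes also serve as hard instances for masked sampling in Chen et al. (2025).

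## 3 Theoretical Analysis of Model Merging

### 3.1 Problem Setup

**Clients and Generators.** There are $N\ge2$ clients with distributions $P_1,\dots,P_N$. We write $\operatorname{avg}_i$ for the mean over clients, and $P=\operatorname{avg}_iP_i$ for the global distribution. Client $i$ also has a generator with distribution $Q_i$. For known bounds $J\in[0,\log N]$ and $\delta\in[0,\infty]$, we assume

$$\operatorname{avg}_i\mathrm{KL}(P_i\|P)\le J,\qquad \operatorname{avg}_i\mathrm{KL}(P_i\|Q_i)\le\delta. \tag{1}$$

Logarithms are natural. Taking $J=\log N$ allows arbitrary heterogeneity, and $\delta=\infty$ covers the absence of generators. Throughout, $h=\min\{J,\delta\}$.

**Masked Objectives.** A sample $X$ consists of $d$ tokens from a finite alphabet. A *task* $e=(V,U)$, with $V\subsetneq U\subseteq[d]$, asks for $X_{U\setminus V}$ given $X_V$. A predictor $q$ assigns a conditional distribution $q_e$ to each task. These need not be mutually compatible. An *objective* is a vector of weights $w_e\ge0$, and its excess log loss is

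$$\mathcal E_w(P,q)=\sum_{e=(V,U)}w_e\,\mathbb E_{X\sim P}\,\mathrm{KL}\big(P(X_{U\setminus V}\in\cdot\mid X_V)\,\big\|\,q_e(\cdot\mid X_V)\big).$$

Client $i$ holds any predictor $q_i$ with finite excess risk. The mean local error is $\varepsilon=\operatorname{avg}_i\mathcal E_w(P_i,q_i)$.

**Server-Side Merging.** The server receives every $q_i$ and $Q_i$ in full. It may also exchange $b$ further bits with the clients, who know their own distributions exactly. This exchange may be randomized and use any number of rounds. The server then outputs a predictor $\hat q$. We define

$$\mathrm{Price}_w(J,\delta)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\big[\mathbb E\,\mathcal E_w(P,\hat q)-\varepsilon\big]. \tag{2}$$

The supremum runs over all finite alphabets and all $(P_i,q_i,Q_i)_i$ satisfying (1). The finite budget $b$ is fixed before the instance.

### 3.2 Generative Deficiency Determines the Price

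An *up-set* is a possibly empty family $\Gamma$ of nonempty subsets of $[d]$ that is closed under taking supersets. Let $\partial\Gamma$ be the set of tasks $(V,U)$ with $V\notin\Gamma$ and $U\in\Gamma$, and let $w(\partial\Gamma)$ be their total weight. The *generative deficiency* of $w$ is

$$\kappa(w)=\max_{\text{up-sets }\Gamma\subseteq\Gamma'}\big[w(\partial\Gamma)-w(\partial\Gamma')\big]. \tag{3}$$

**Theorem 3.1. (Exact Price for Masked Objectives).** *For every objective $w$ and all $N,J,\delta,b$ as above,*

$$\mathrm{Price}_w(J,\delta)=\kappa(w)\min\{J,\delta\}.$$

*The value is attained with $b=0$ by an input-dependent mixture of the client predictors.*

*Proof Sketch.* By linear programming duality, $w$ becomes a combination of likelihoods after adding tasks that carry weight at most $\kappa(w)$ across any $\partial\Gamma$. Likelihoods merge without loss. The added tasks can be handed to the generators, at total cost $\kappa\delta$, or skipped, at total cost $\kappa J$. For the lower bound, each sample contains two secrets. The first is readable on $\Gamma'$ and identifies the client to anyone who knows the distributions. The second is readable only on $\Gamma$ and identifies the client to the server. The local models err on $\partial\Gamma'$, while the server must err on $\partial\Gamma$. Full proofs of all results are in Appendix A.2.

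Call $w$ *generative* if it is a nonnegative combination of chains $\emptyset=S_0\subsetneq\dots\subsetneq S_m$, where a chain puts unit weight on each task $(S_{l-1},S_l)$. The loss of a chain is the negative log-likelihood of $X_{S_m}$ under an autoregressive model. Call $w$ *symmetric* if it consists of weights $w_0,\dots,w_{d-1}$, with $w_k$ spread uniformly over the tasks with $k$ visible tokens and one target.

**Corollary 3.2. (Lossless Merging Characterizes Generation).**

1. *If $h>0$, the price is zero if and only if $w$ is generative.*
2. *If $w$ is symmetric, then $\kappa(w)=\max_{s\le t}(w_t-w_s)$.*

| Symmetric objective, with total weight one | $\kappa(w)$ |
|---|---|
| Any-order autoregression, $w_k=1/d$ | $0$ |
| Visible count uniform on $m$ consecutive positive values | $1/m$ |
| Independent masking with probability $p\in(0,1)$ | $(1+o(1))\,(2\pi p(1-p)d)^{-1/2}$ |
| Fixed positive visible count, as in MAE masks | $1$ |

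In the third row, $w_k$ is the $\mathrm{Bin}(d-1,1-p)$ distribution. Its exact deficiency is $w_{\max}-p^{d-1}$, where $w_{\max}=\max_kw_k$. For $d=196$ and $p=0.75$ this is about $0.066$. Two masking schemes with the same mask ratio therefore differ in price by a factor of about fifteen. The price for independent masking is not an artifact of large alphabets.

**Proposition 3.3. (Binary Tokens).** *Fix $N,p,b$ and $J,\delta>0$. For independent masking with the alphabet restricted to $\{0,1\}$, the price is $(1+o(1))\,h\,(2\pi p(1-p)d)^{-1/2}$ as $d\to\infty$.*

These results give the exact worst-case value of generative coordination: generators lower the price by $\kappa(J-\delta)_+$. With $100$ clients, they improve the guarantee only when their KL error on an entire sample is below $\log100\approx4.6$ nats.

### 3.3 The Same Law Governs Gaussian Denoising

Now let $P_i$ and $Q_i$ have bounded support in $\mathbb R^d$. Let $Y_s=sX+\xi_s$, where $\xi$ is a standard Brownian motion and $s\in[0,T]$ is the signal-to-noise ratio. Write $\mu_P(y,s)=\mathbb E_P[X\mid Y_s=y]$. For a continuous weighting $w:[0,T]\to[0,\infty)$ and a bounded measurable denoiser $f$, set

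$$\mathcal E_w(P,f)=\frac12\int_0^Tw(s)\,\mathbb E_P\|f(Y_s,s)-\mu_P(Y_s,s)\|^2\,ds.$$

Define the price by (2), with denoisers in place of predictors and the supremum taken over all dimensions.

**Theorem 3.4. (Exact Price for Denoising).** *In this setting, for every fixed $b$,*

$$\mathrm{Price}_w(J,\delta)=\min\{J,\delta\}\cdot\max_{0\le s\le t\le T}\big(w(t)-w(s)\big).$$

For $h>0$, the monotonicity condition of Kingma & Gao (2023) is thus necessary and sufficient for lossless merging. When it holds, no router has to be trained.

### 3.4 Generators Control the Size of the Global Model

The rules above retain all $N$ client models. We next limit the size of the output, using a squared reconstruction loss as in FedMAGE. Samples lie in $[0,1]^d$, predictions lie in $[0,1]$, and masking is independent with probability $p\in(0,1)$. Put

$$\ell_x(f)=\mathbb E_{(V,V\cup\{j\})\sim w}\,(f_j(x_V)-x_j)^2,\qquad L_P(f)=\mathbb E_{X\sim P}\,\ell_X(f).$$

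Fix a finite model class $\mathcal F$. A protocol has *size $K$* if its output lies in a set of at most $|\mathcal F|^K$ predictors fixed in advance. Its output then takes as many bits as $K$ models from $\mathcal F$. Its *excess loss* is $\mathbb E L_P(\hat f)-\min_{f\in\mathcal F}L_P(f)$.

**Theorem 3.5. (Generator Error versus Model Size).** *Let $K\ge2$ and $0<\delta<\infty$, and allow arbitrary heterogeneity.*

1. *For every $\mathcal F$, a size-$K$ protocol that uses only the generators has excess loss at most*
$$\frac{2\delta}{\log(1+K\delta)}+2w_{\max}\log K.$$
2. *Let $R=\lceil8K/p\rceil$ and $N\ge R$. For every $b$ and all sufficiently large $d$, there is a class $\mathcal F$ on which every size-$K$ protocol has worst-case excess loss at least*
$$\frac1{64}\min\Big\{1,\frac{\delta}{\log R}\Big\}.$$
*This holds even if each client also uploads an exact minimizer of $L_{P_i}$ over $\mathcal F$.*

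For fixed $p$, $\delta\ge K^{-1/2}$, $N\ge R$ and large $d$, the bounds match at order $\min\{1,\delta/\log K\}$. Without generators, part 2 gives constant excess loss for $2\le K\le pN/8$. In contrast, keeping all $N$ local minimizers gives excess loss at most $2w_{\max}\log N$, by Lemma A.3. In high dimension, therefore, masked predictors alone suffice for accuracy, and generators make a small global model possible.

## 4 BridgeMerge

### 4.1 Completing the Objective

A *labeled chain* is a chain from $\emptyset$ whose steps are each marked *trained* or *bridge*. A *completion* of $w$ is a finite, positively weighted family of labeled chains with two properties:

- **(C1)** The chains containing $e$ as a trained step have total weight $w_e$.
- **(C2)** If $\varphi_e$ is the total weight of chains containing $e$ as a bridge, then $\varphi(\partial\Gamma)\le\kappa(w)$ for every up-set $\Gamma$.

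Lemma A.1 shows that a completion always exists. For symmetric objectives it is explicit. Let $\underline w_k=\min_{s\le k}w_s$, and define

$$D_u=\{k:\underline w_k>u\}\ \ (0<u<w_0),\qquad D_u=\{k:w_k-\underline w_k>-u\}\ \ (-\kappa<u<0). \tag{4}$$

Reveal the tokens in uniformly random order, mark the steps in $D_u$ as trained, and integrate over $u$. Level $k$ receives weight $w_k$, which gives (C1). For $u>0$, the set $D_u$ is an initial segment, and we stop the chain at its end. Only chains with $u<0$ contain bridges. Their total weight is $\kappa$, and a chain enters an up-set at most once, which gives (C2).

### 4.2 Routing on the Visible Tokens

Given a task $e=(V,U)$ with $w_e>0$ and an input $x_V$, the server proceeds as follows.

1. Draw a chain containing $e$ as a trained step, with probability proportional to its weight.
2. Score client $i$ by a product over the earlier steps of the chain. A trained step contributes the probability that $q_i$ gives to the tokens revealed at that step. A bridge contributes the corresponding conditional probability under $Q_i$ if $\delta<J$, and contributes $1$ otherwise.
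3. Mix the predictions $q_{i,e}(\cdot\mid x_V)$ in proportion to these scores.

The earlier steps involve only tokens in $V$, so the scores are available at test time. The predictor $\hat q$ is the average over the draw in step 1. The proof shows that a single draw also meets the bound in expectation. For symmetric objectives, one draw evaluates at most $N(|V|+1)$ conditional distributions.

## 5 Conclusion

For masked prediction under log loss and for Gaussian denoising, the worst-case price of merging is the generative deficiency times the smaller of heterogeneity and generator error. Generative objectives are exactly those that merge without loss. For other objectives, the price can be lowered by accurate generators or by randomizing the amount of masking. Whether parameter averaging can approach these limits for practical architectures remains open.

## A Appendix

### A.1 Discussions

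**Scope and Limitations.** The results concern population pretraining risk. We make no claim about finetuning accuracy and report no experiments. The hard instances are built from codes, so natural data may be cheaper to merge. The lower bounds do not cover protocols whose communication grows with the instance. We also do not claim efficient algorithms for general completions, for conditioning an arbitrary generator, or for optimizing over $\mathcal F$.

### A.2 Theoretical Analysis

We freely use the chain rule, joint convexity and data processing for KL divergence, and the inequalities of Pinsker, Fano and Donsker–Varadhan. For a function $\psi$ on subsets of $[d]$, write

$$w(\Delta\psi)=\sum_{e=(V,U)}w_e\,[\psi(U)-\psi(V)].$$

If $\psi$ is nondecreasing and $\psi(\emptyset)=0$, its superlevel sets are up-sets, and

$$w(\Delta\psi)=\int_0^\infty w(\partial\{\psi>r\})\,dr. \tag{5}$$

#### A.2.1 Upper Bound for Masked Objectives

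**Lemma A.1. (Completion).** *Every objective has a completion.*

*Proof.* Consider the linear program that minimizes $t$ over task weights $\varphi\ge0$, subject to

$$(w+\varphi)(\Delta\mathbf 1_{\{S\}})\ge0\quad(S\ne\emptyset),\qquad \varphi(\Delta\mathbf 1_\Gamma)\le t\quad(\Gamma\text{ an up-set}).$$

The first constraints say that at least as much weight enters each nonempty set as leaves it. The program is feasible: give $(\emptyset,S)$ the total $w$-weight leaving $S$. It is bounded because $t\ge0$.

Introduce multipliers $u(S)\ge0$ and $y_\Gamma\ge0$. Put $u(\emptyset)=0$ and $a=\sum_\Gamma y_\Gamma\mathbf 1_\Gamma$. The Lagrangian is

$$t\Big(1-\sum_\Gamma y_\Gamma\Big)-w(\Delta u)+\varphi\big(\Delta(a-u)\big).$$

Dual feasibility means that $\sum_\Gamma y_\Gamma=1$ and that $v=a-u$ is nondecreasing. Since $v(\emptyset)=0$ and $u\ge0$, we have $0\le v\le a\le1$. By (5) and (3), the dual objective satisfies

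$$-w(\Delta u)=w(\Delta v)-w(\Delta a)=\int_0^1\big[w(\partial\{v>r\})-w(\partial\{a>r\})\big]\,dr\le\kappa(w).$$

Strong duality gives a feasible $\varphi$ with $t\le\kappa(w)$.

View $w$ and $\varphi$ as flows on parallel edges, marked trained and bridge. Send the surplus at each nonempty set to a new sink. The result is an acyclic flow whose only source is $\emptyset$. Its decomposition into weighted paths is a completion. ∎

**Proof of Theorem 3.1, upper bound.** Let $G_i=Q_i$ if $\delta<J$, and $G_i=P$ otherwise. Define

$$\psi(S)=\operatorname{avg}_i\mathrm{KL}(P_{i,S}\|G_{i,S}),$$

where the subscript $S$ denotes the marginal on $S$. This function is nondecreasing, vanishes at $\emptyset$, and is at most $h$ by (1).

Fix a chain $\gamma=(S_0,\dots,S_m)$ in a completion. Define a distribution $R_i$ of $X_{S_m}$ by using $q_i$ on trained steps and the conditionals of $G_i$ on bridges. Let $\bar R=\operatorname{avg}_iR_i$.

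At a trained step $e=(V,U)$, the conditional of $\bar R$ is

$$q^\gamma_e(\cdot\mid x_V)=\frac{\sum_iR_i(x_V)\,q_{i,e}(\cdot\mid x_V)}{\sum_iR_i(x_V)}.$$

The denominator is positive $P$-almost surely, because $\varepsilon$ and $h$ are finite. When $G_i=P$, the bridge factors are the same for all clients and cancel. Hence $q_e^\gamma$ is the prediction in Section 4.2, and computing it requires no knowledge of $P$.

Joint convexity gives $\mathrm{KL}(P_{S_m}\|\bar R)\le\operatorname{avg}_i\mathrm{KL}(P_{i,S_m}\|R_i)$. Expand both sides along the chain, and drop the nonnegative bridge terms on the left. Writing $\mathcal E_e$ for the excess risk on task $e$, we obtain

$$\sum_{e\text{ trained}}\mathcal E_e(P,q^\gamma)\le\sum_{e\text{ trained}}\operatorname{avg}_i\mathcal E_e(P_i,q_i)+\sum_{(V,U)\text{ bridge}}[\psi(U)-\psi(V)].$$

Sum over chains with their weights. By (C1) and convexity of the excess risk in the predictor,

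$$\mathcal E_w(P,\hat q)\le\varepsilon+\varphi(\Delta\psi).$$

By (5) and (C2), the last term is at most $\kappa(w)h$. ∎

#### A.2.2 A Common Family of Hard Instances

Identify the clients with $\mathbb Z_N$, fix an integer $M$, and let $\rho=h/\log N$. Draw a hidden table $\Theta$ uniformly from $\mathbb Z_N^M$, and put $\Theta_0=0$.

A test sample comes from a uniformly random client $C$. It has an independent context $Z$, which equals $0$ with probability $1-\rho$ and is otherwise uniform on $[M]$. Its two secrets are

$$(A,B)=\begin{cases}(C+\Theta_Z,\ C),&Z\ne0,\\(0,0),&Z=0.\end{cases}$$

The sample $X$ is a randomized encoding of $(Z,A,B)$, specified separately in each proof. Let $P_i$ be its law given $\Theta$ and $C=i$. Let $Q_i$ be its law given only $C=i$. Client $i$ uploads $Q_i$ together with the Bayes predictor or denoiser of $Q_i$. These uploads do not depend on $\Theta$.

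For the triple $(Z,A,B)$, both divergences in (1) equal $\rho\log N=h$, for every value of $\Theta$. By data processing, every resulting instance satisfies (1). It therefore suffices to bound the price on average over $\Theta$.

Let $\tau$ consist of the server's and the public randomness, together with the transcript. The output is a function of $\tau$, and $I(\Theta;\tau)\le b$. Given $\Theta$, the test sample is independent of $\tau$. For an observation $Y$ obtained from $X$ through a fixed channel, put

$$c(Y)=I(\Theta;Y\mid C),\qquad g(Y)=I(\Theta;Y\mid\tau).$$

**Lemma A.2. (Information Profiles).** *Both $c(Y)$ and $g(Y)$ lie in $[0,h]$, and*

$$c(Y)\ge h-H(Z,A\mid Y),\qquad h-\frac bM-H(Z,A,B\mid Y)\le g(Y)\le I(\Theta;Y).$$

*Moreover, $(Z,A)$ is independent of $\Theta$.*

*Proof.* Let $W=(Z,\Theta_Z)$. Conditionally on either $C$ or $\tau$, the variables $\Theta\to W\to Y$ form a Markov chain. We have $I(\Theta;W\mid C)=h$, and

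$$I(\Theta;W\mid\tau)=\frac\rho M\sum_{z=1}^MH(\Theta_z\mid\tau)\in\Big[h-\frac bM,\ h\Big],$$

because the sum is at least $H(\Theta\mid\tau)\ge M\log N-b$. Data processing gives $c,g\le h$.

Under either conditioning, $I(\Theta;Y)\ge I(\Theta;W)-H(W\mid Y)$. The lower bounds follow because $W$ is a function of $(Z,A,C)$ and also of $(Z,A,B)$. Next, $g(Y)\le I(\Theta,\tau;Y)=I(\Theta;Y)$. Finally, given $\Theta$ and $Z\neq0$, the secret $A$ is uniform because $C$ is. ∎

For masked objectives, the mean local error on $(V,U)$, averaged over $\Theta$, is $I(\Theta;X_U\mid X_V,C)$. The server's best prediction is the conditional law given $(X_V,\tau)$, whose expected excess risk is $I(\Theta;X_U\mid X_V,\tau)$. By the chain rule,

$$\mathbb E\,\varepsilon=\sum_ew_e[c(X_U)-c(X_V)],\qquad \mathbb E\,\mathcal E_w(P,\hat q)\ge\sum_ew_e[g(X_U)-g(X_V)]. \tag{6}$$

Every bracket in (6) is nonnegative.

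#### A.2.3 Lower Bounds and Consequences for Masked Objectives

**Proof of Theorem 3.1, lower bound.** A secret in $\mathbb Z_N$ can be shared according to any up-set as follows. For each minimal member $S$, independently draw uniform elements of $\mathbb Z_N$, indexed by $S$ and conditioned to sum to the secret. Give each element to its coordinate. A set in the up-set determines the secret. Any other set misses a coordinate of every minimal member, so its shares are uniform and independent of the secret.

Let $\Gamma\subseteq\Gamma'$ attain (3). Share $A$ according to $\Gamma'$ and, independently, $B$ according to $\Gamma$. Token $X_j$ consists of $Z$ and the shares of coordinate $j$.

If $S\notin\Gamma'$, then $X_S$ depends only on $Z$ and independent randomness, so $c(X_S)=0$. If $S\in\Gamma'$, then $X_S$ determines $(Z,A)$, so $c(X_S)=h$ by Lemma A.2.

If $S\notin\Gamma$, then $X_S$ depends only on $(Z,A)$ and independent randomness, so $g(X_S)=0$. If $S\in\Gamma$, then $X_S$ determines $(Z,A,B)$, so $g(X_S)\ge h-b/M$.

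Substituting into (6) gives

$$\mathbb E[\mathcal E_w(P,\hat q)-\varepsilon]\ge(h-b/M)\,w(\partial\Gamma)-h\,w(\partial\Gamma').$$

Letting $M\to\infty$ completes the proof. ∎

**Proof of Corollary 3.2.** For a single chain, $w(\partial\Gamma)=\mathbf 1[S_m\in\Gamma]$, which is nondecreasing in $\Gamma$. Generative objectives therefore have $\kappa=0$.

Conversely, suppose $\kappa(w)=0$ and take a completion. Each task $(V,U)$ lies in $\partial\Gamma$ for the up-set $\Gamma$ of supersets of $U$. Thus (C2) forces $\varphi=0$, and (C1) shows that $w$ is generative.

For part 2, reveal the tokens in uniformly random order. Let $t(\Gamma)$ be the number revealed just before the revealed set enters $\Gamma$. If $\Gamma$ is empty, set $t(\Gamma)=d$ and $w_d=0$. Then $w(\partial\Gamma)=\mathbb E\,w_{t(\Gamma)}$. Since $\Gamma\subseteq\Gamma'$ implies $t(\Gamma')\le t(\Gamma)$, we get $\kappa\le\max_{s\le t}(w_t-w_s)$. The up-sets $\Gamma'=\{S:|S|>s\}$ and $\Gamma=\{S:|S|>t\}$ give equality. ∎

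**Proof of Proposition 3.3.** The local limit theorem gives $w_{\max}\sim(2\pi p(1-p)d)^{-1/2}$, so the upper bound follows from Theorem 3.1.

For the lower bound, fix $M$ and let $k^*$ be a mode of $w$. Write each bit of $(Z,A)$ on $\lceil\log d\rceil$ coordinates, using $L=\Theta(\log d)$ coordinates in total. Represent $B$ by $r=\lceil\log_2N\rceil$ bits. On the remaining coordinates write $G_1\zeta+G_2B$ over $\mathbb F_2$, where $\zeta\in\mathbb F_2^{k^*}$ is uniform and fresh for each sample. The matrices $G_1,G_2$ are drawn uniformly once and are public.

Let $c_k$ and $g_k$ be the averages of $c(X_S)$ and $g(X_S)$ over these matrices and over sets $S$ of size $k$. We use Lemma A.2 at three levels.

- At $k_0=\lfloor k^*/2\rfloor$, a random set reveals $(Z,A)$ with probability $1-o(1)$. Thus $c_{k_0}=h-o(1)$.
- At $k_1=k^*-L$, the observed rows of $G_1$ are linearly independent with probability at least $1-2^{-L}$. The observed code bits are then uniform whatever $B$ is. Thus $g_{k_1}=o(1)$.
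- At $k_2=k^*+r+2L$, at least $k^*+r+L$ rows of $[G_1\ G_2]$ are observed. They have full column rank with probability at least $1-2^{-L}$, and $(Z,A)$ is revealed with probability $1-o(1)$. Thus $g_{k_2}\ge h-b/M-o(1)$.

We have $w_k=o(w_{\max})$ uniformly for $k<k_0$, and $w_k\sim w_{\max}$ uniformly for $k_1\le k<k_2$. By (6),

$$\mathbb E\,\varepsilon=o(w_{\max}),\qquad \mathbb E\,\mathcal E_w(P,\hat q)\ge(h-b/M-o(1))\,w_{\max}.$$

Let $d\to\infty$ and then $M\to\infty$. ∎

#### A.2.4 Gaussian Denoising

We use three standard facts. For the first two, see Liptser & Shiryaev (2001, Chapters 6–7). The third is due to Guo et al. (2005).

- **(F1)** A bounded adapted drift $a$ defines a path law $R^a$ whose density process against Wiener measure solves $dL=L\,a\cdot dY$ with $L_0=1$. On $[0,t]$, we have $\mathrm{KL}(R^a\|R^{a'})=\frac12\mathbb E_{R^a}\int_0^t\|a-a'\|^2ds$.
- **(F2)** For bounded $X\sim P$, the law of $Y$ is $R^{\mu_P}$. Given $Y_s=y$, the earlier path is a Brownian bridge from $0$ to $y$, whatever $P$ is.
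- **(F3)** $\frac{d}{ds}I(X;Y_s)=\frac12\mathbb E\|X-\mathbb E[X\mid Y_s]\|^2$.

All path laws below are equivalent to Wiener measure. Stochastic integrals that depend on a parameter are taken in jointly measurable versions (Stricker & Yor, 1978).

**Proof of Theorem 3.4, upper bound.** Let $f_i$ be the client denoisers, and choose $G_i$ as in Appendix A.2.1. Fix $t\le T$ and a measurable set $D\subseteq[0,t]$. Let the drift $a_i$ equal $f_i$ at times in $D$ and $\mu_{G_i}$ at other times, and let $L_i$ be its density process.

Summing the equations in (F1) shows that $\operatorname{avg}_iR^{a_i}=R^{\bar a}$, where $\bar a=\sum_iL_ia_i/\sum_iL_i$. Joint convexity, (F1) and (F2) give

$$\frac12\int_D\mathbb E_P\|\bar a-\mu_P\|^2\le\operatorname{avg}_i\frac12\int_D\mathbb E_{P_i}\|f_i-\mu_{P_i}\|^2+\operatorname{avg}_i\frac12\int_{[0,t]\setminus D}\mathbb E_{P_i}\|\mu_{G_i}-\mu_{P_i}\|^2. \tag{7}$$

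The last term vanishes if $D$ has full measure in $[0,t]$. In general it is at most $\operatorname{avg}_i\mathrm{KL}(R^{\mu_{P_i}}\|R^{\mu_{G_i}})$, which is at most $h$ by data processing.

If $G_i=P$, the factor of $L_i$ accumulated outside $D$ is common to all clients and cancels. So the server can compute $\bar a(s)$ from the path for every $s\in D$. Let $f^D(y,s)$ be its mean over the Brownian bridge ending at $y$. By (F2) and Jensen's inequality, (7) remains true with $f^D$ in place of $\bar a$.

Let $\kappa=\max_{s\le t}(w(t)-w(s))$. Define $D_u$ by (4), with $s\in[0,T]$ in place of $k$. Then $\int\mathbf 1[s\in D_u]\,du=w(s)$. For $u>0$, the set $D_u$ is an initial interval, and we take $t$ to be its endpoint. For $u<0$, take $t=T$. Wherever $w(s)>0$, set

$$\hat f(y,s)=\frac1{w(s)}\int\mathbf 1[s\in D_u]\,f^{D_u}(y,s)\,du.$$

Integrating (7) over $u$ and applying Jensen's inequality gives $\mathcal E_w(P,\hat f)\le\varepsilon+\kappa h$. ∎

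**Proof of Theorem 3.4, lower bound.** Fix $0<s<t<T$, and use the instances of Appendix A.2.2. Let $\zeta,\zeta'$ be independent and uniform on $[n]$. With $\mathbf e$ denoting standard basis vectors, encode

$$X=\Big(n\,\mathbf e_Z,\ \sqrt{\tfrac{2\log n}{s}}\,\mathbf e_{(A,\zeta)},\ \sqrt{\tfrac{2\log n}{t}}\,\mathbf e_{(B,\zeta')}\Big)\in\mathbb R^{M+1}\times\mathbb R^{Nn}\times\mathbb R^{Nn}.$$

Fix $u>0$ and let $n\to\infty$. The first block of $Y_u/\sqrt u$ reveals $Z$ with probability tending to one. Each other block is standard Gaussian noise plus one spike of height $\eta=\sqrt{2(u/\sigma)\log n}$, where $\sigma$ is $s$ or $t$.

If $u>\sigma$, the spike is the largest coordinate with probability tending to one, since the noise maximum is at most $\sqrt{2\log(Nn)}+O_{\mathbb P}(1)$. The secret can then be decoded.

If $u<\sigma$, condition on the secret. The likelihood ratio of the block against pure noise is $\Lambda=n^{-1}\sum_{k=1}^ne^{\eta\chi_k-\eta^2/2}$, where the $\chi_k$ are independent standard Gaussians under pure noise. Choose $r\in(1,2]$ with $ru<\sigma$. For independent centered variables, $\mathbb E|\sum_kU_k|^r\le2\sum_k\mathbb E|U_k|^r$ (von Bahr & Esseen, 1965). Hence

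$$\mathbb E|\Lambda-1|^r\le4n^{1-r}e^{r(r-1)\eta^2/2}=4n^{(r-1)(ru/\sigma-1)}\to0.$$

The block is therefore within $o(1)$ of pure noise in total variation.

Write $c(u)=c(Y_u)$ and $g(u)=g(Y_u)$. For $u<s$, replacing the second block by noise makes $Y_u$ independent of $\Theta$ given $C$. For $u<t$, replacing the third block by noise makes $Y_u$ independent of $\Theta$. Mutual information with a variable of fixed finite range is uniformly continuous in total variation. Together with Lemma A.2 and Fano's inequality, this gives, uniformly over protocols,

$$c(u)\to\begin{cases}0,&u<s,\\h,&u>s,\end{cases}\qquad g(u)\to0\ \ (u<t),\qquad\liminf g(u)\ge h-\frac bM\ \ (u>t).$$

Now $c(u)=I(X;Y_u\mid C)-I(X;Y_u\mid C,\Theta)$, and the same identity holds for $g$ with $\tau$ in place of $C$. By (F3) and orthogonality,

$$c'(u)=\tfrac12\mathbb E\big\|\mathbb E[X\mid Y_u,C,\Theta]-\mathbb E[X\mid Y_u,C]\big\|^2,$$

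$$g'(u)=\tfrac12\mathbb E\big\|\mathbb E[X\mid Y_u,\Theta]-\mathbb E[X\mid Y_u,\tau]\big\|^2.$$

The first expression is the mean local error at level $u$. The second is the smallest error the server can achieve there. Thus $\mathbb E\,\varepsilon=\int w\,dc$ and $\mathbb E\,\mathcal E_w(P,\hat f)\ge\int w\,dg$.

Both $c$ and $g$ are nondecreasing and vanish at zero, and $w$ is continuous. The limits above therefore show that the price is at least $(h-b/M)\,w(t)-h\,w(s)$. Let $M\to\infty$ and take the supremum over $s<t$. ∎

#### A.2.5 Global Models of Bounded Size

**Lemma A.3. (Routing under Squared Loss).** *Any $[0,1]$-valued predictors $f_1,\dots,f_K$ determine a predictor $\hat f$ such that, for every $x\in[0,1]^d$,*

$$\ell_x(\hat f)\le\min_k\ell_x(f_k)+2w_{\max}\log K.$$

*Proof.* Squared loss on $[0,1]$ is $\frac12$-exp-concave. Exponentially weighted averaging with rate $\frac12$ therefore has regret at most $2\log K$ on every sequence (Cesa-Bianchi & Lugosi, 2006, Section 3.3).

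Fix an order of the tokens and $u\in(0,w_{\max})$. Run this forecaster on the steps $k$ with $w_k>u$. Each prediction uses only tokens already revealed. Average the regret bound over orders and integrate over $u$, so that level $k$ receives weight $w_k$. Let $\hat f$ be the corresponding average prediction at each task, and apply Jensen's inequality. ∎

**Proof of Theorem 3.5, part 1.** Let $Q=\operatorname{avg}_iQ_i$, so that $\mathrm{KL}(P\|Q)\le\delta$. We select models greedily, as in Nemhauser et al. (1978). Start from $v_0\equiv1$. Choose $f_k\in\mathcal F$ to maximize the gain $\mathbb E_Q(v_{k-1}(X)-\ell_X(f_k))_+$, and put $v_k(x)=\min\{v_{k-1}(x),\ell_x(f_k)\}$.

The $K$ gains sum to at most one. Fix $f\in\mathcal F$ and let $\phi(x)=(v_K(x)-\ell_x(f))_+\in[0,1]$. Each gain is at least $\mathbb E_Q\phi$, so $\mathbb E_Q\phi\le1/K$. For $t>0$, the Donsker–Varadhan inequality and convexity of the exponential give

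$$t\,\mathbb E_P\phi\le\delta+\log\mathbb E_Qe^{t\phi}\le\delta+\frac{e^t-1}K.$$

Taking $t=\log(1+K\delta)$ yields

$$\mathbb E_P\min_k\ell_X(f_k)\le L_P(f)+\frac{2\delta}{\log(1+K\delta)}.$$

Now apply Lemma A.3. The output is determined by $(f_1,\dots,f_K)$, so the protocol has size $K$. ∎

**Proof of Theorem 3.5, part 2.** Choose $m$ with $\sqrt{b/(2Nm)}\le1/128$, and put $M=NmR$. Take $d$ large enough that $M\le2^d$ and $w_0=p^{d-1}\le1/128$.

*The class.* Number the contexts $z\in[N]\times[m]\times[R]$ from $1$ to $M$. For $y\in\{0,1\}^d$, define an image by

$$x(z,y)_j=\frac12\Big(y_j+\frac z{M+1}\Big).$$

Any one pixel reveals $z$. A model in $\mathcal F$ is a list of $Nm$ pairs $(z,y)$. If its first visible pixel reveals a listed context, it predicts from the first matching pair. Otherwise, or if no pixel is visible, it outputs zero. Thus $\log|\mathcal F|\le2Nmd$.

*The instances.* Draw independent uniform strings $y_z\in\{0,1\}^d$ and independent uniform indices $r(i,a)\in[R]$. Let $\rho=\min\{1,\delta/\log R\}$.

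With probability $1-\rho$, both $P_i$ and $Q_i$ output the zero image. Otherwise they draw $a\in[m]$ uniformly and output $x(z,y_z)$. Under $P_i$ the context is $z=(i,a,r(i,a))$, while under $Q_i$ its last entry is uniform. Hence $\mathrm{KL}(P_i\|Q_i)=\rho\log R\le\delta$.

Client $i$ uploads the list of its $mR\le Nm$ pairs, padded with repeats. This list has zero loss on $P_i$ whenever a pixel is visible, and all models agree when none is. It is therefore an exact local minimizer. The uploads depend only on $y=(y_z)_z$. The list of the $Nm$ true pairs shows that $\min_{\mathcal F}L_P\le\rho w_0$.

*The output cannot store most strings.* Let $\hat f$ be the output and $\lambda_z=\ell_{x(z,y_z)}(\hat f)\in[0,1]$. Since the strings are independent,

$$\sum_zI(y_z;\hat f)\le H(\hat f)\le2KNmd.$$

Let $\iota_k(z)$ be the average of $\log2-H(y_{z,j}\mid y_{z,V},\hat f)$ over tasks with $|V|=k$. These numbers are nonnegative and nondecreasing in $k$. By the chain rule they sum to $I(y_z;\hat f)$. Therefore $\iota_k(z)\le I(y_z;\hat f)/(d-k)$. Also,

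$$\sum_k\frac{w_k}{d-k}=\mathbb E\,\frac1{1+\mathrm{Bin}(d-1,p)}\le\frac1{pd}.$$

Combining these bounds gives

$$\frac1M\sum_z\sum_kw_k\,\iota_k(z)\le\frac{2K}{pR}\le\frac14.$$

By Pinsker's inequality, a uniform bit about which one has information $\iota$ has mean posterior variance at least $\frac14-\frac\iota2$. Each bit enters its pixel with coefficient $\frac12$. Hence

$$\frac1M\sum_z\mathbb E\lambda_z\ge\frac14\Big(\frac14-\frac18\Big)=\frac1{32}.$$

*The server cannot locate the true contexts.* Let $\tau$ again denote the transcript and the server's and public randomness. The vector $(\lambda_z)_z$ is a function of $(y,\tau)$. The indices $r(i,a)$ are independent of each other and of $y$, so

$$\sum_{i,a}I\big(r(i,a);y,\tau\big)\le b.$$

Compare each $r(i,a)$ with an independent uniform index. Pinsker's and Jensen's inequalities give

$$\frac1{Nm}\sum_{i,a}\mathbb E\,\lambda_{(i,a,r(i,a))}\ge\frac1{32}-\sqrt{\frac b{2Nm}}\ge\frac3{128}.$$

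The expected excess loss is therefore at least $\rho\,(3/128-w_0)\ge\rho/64$. Some instance attains at least this average. ∎
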